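# Determining the Boosting Rate of Every Splitting Criterion via Its Loss Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the size of a greedily grown decision tree depends on its splitting criterion in the weak learning model of Kearns and Mansour (1996). Let $G$ be any concave symmetric criterion and $\gamma$ the weak advantage. The worst-case number of splits needed for error $\varepsilon$ grows like $(1/\varepsilon)^{\kappa}$, where $\kappa$ is of order $1/\gamma^2+V_G/\gamma$. Here $V_G$ is the largest variation of the log-curvature of $G$ per unit of log-odds, measured at a resolution of order $\gamma$. This gives a necessary and sufficient condition for a criterion to boost at a polynomial rate. For $\alpha$-loss, the exponent is $\Theta(1/\gamma^2+\alpha/\gamma)$. Making a criterion more concave can destroy a polynomial rate. We also determine the worst-case depth under $\alpha$-loss, which changes order at $\alpha=1$.

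## I. Introduction

In [1], Kearns and Mansour showed that top-down decision tree learners such as CART [2] and C4.5 [3] are *boosting* algorithms. These learners repeatedly split a leaf so as to decrease a concave *splitting criterion* $G$ as much as possible. Suppose that on every distribution some available test has advantage $\gamma$ over random guessing. By [1], error $\varepsilon$ is then reached after

- $(1/\varepsilon)^{O(1/(\gamma^2\varepsilon^2))}$ splits for the Gini index,
- $(1/\varepsilon)^{O(\log(1/\varepsilon)/\gamma^2)}$ splits for entropy,
- $(1/\varepsilon)^{O(1/\gamma^2)}$ splits for $G(q)=2\sqrt{q(1-q)}$, which is the best order possible for a tree.

These bounds suggest that more curvature gives faster boosting. Dietterich *et al.* [4] examined the ranking experimentally, and Nock and Nielsen [5] examined it computationally. Nock and Henecka [6] mixed the third criterion, with weight $\lambda$, with the misclassification error and obtained the exponent $16/(\lambda\gamma^2)$. Multiclass versions appear in [7]. Blanc *et al.* [8], [9] proved upper and lower bounds in a different setting, without a weak learning assumption.

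A comparison of upper bounds does not reveal the true dependence on $G$. To our knowledge, it has remained open which criteria boost at a polynomial rate, and with what exponent.

We answer this from a viewpoint resembling the one that Kurri *et al.* [10] developed for GANs. There, a classification loss with its optimal discriminator induces a divergence, and the divergences induced by the tunable $\alpha$-loss all vanish together. The gain of a split is such a divergence. We compare the divergence of an arbitrary criterion with the Hellinger divergence ($\alpha=1/2$), quantitatively and uniformly over class priors. The cost of this comparison turns out to be the boosting exponent. We make the following contributions.

- We determine the exponent of every criterion, up to absolute constant factors in its value and in $\gamma$ (Theorem 1). No smoothness or strict concavity is assumed.
- We characterize the criteria that boost polynomially, and those whose exponent has the optimal order (Theorem 2).
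- We obtain tight exponents for $\alpha$-loss and for the mixtures of [6]. We also exhibit a criterion that is everywhere at least as curved as $2\sqrt{q(1-q)}$ and has no polynomial rate (Theorem 3).
- We show that the three classical criteria do separate in *depth* (Theorem 4).

Section II recalls the model, and Section III expresses gains as divergences. Sections IV and V treat size and depth. The longer proofs are in the appendices.

## II. $\alpha$-loss and Decision Trees

A *criterion* is a continuous concave function $G:[0,1]\to[0,\infty)$, not identically zero, with $G(0)=0$ and $G(q)=G(1-q)$. The standard examples are Bayes risks of symmetric losses.

**Definition 1** ([11], [12]). The $\alpha$-loss of assigning probability $\hat p$ to the true label is $\frac{\alpha}{\alpha-1}(1-\hat p^{\,1-1/\alpha})$. Its Bayes risk is
$$G_\alpha(q)=\frac{\alpha}{\alpha-1}\Big(1-\big(q^\alpha+(1-q)^\alpha\big)^{1/\alpha}\Big),$$
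with $\alpha\in\{1,\infty\}$ defined by limits.

Thus $G_{1/2}(q)=2\sqrt{q(1-q)}$, $G_1$ is entropy, and $G_\infty(q)=\min\{q,1-q\}$.

### A. Background on Top-Down Boosting

An *instance* consists of a distribution $P$ on a space $\mathcal X$, a target $f:\mathcal X\to\{0,1\}$, and a possibly infinite class $\mathcal F$ of binary tests. It is a *$\gamma$-instance* if it satisfies the weak hypothesis assumption of [1]: for every distribution on $\mathcal X$, some $h\in\mathcal F$ has $\Pr[h\ne f]\le 1/2-\gamma$.

A node $v\subseteq\mathcal X$ has class masses $u=P(v\cap\{f=1\})$ and $w=P(v\cap\{f=0\})$. As a leaf, it contributes error $\min\{u,w\}$ and impurity $\bar G(u,w)=(u+w)G(u/(u+w))$. For a test $h$, let
$$a=P(h=1\mid v,f=1),\qquad b=P(h=1\mid v,f=0).$$
The *gain* of $h$ at $v$ is
$$\Delta=\bar G(u,w)-\bar G(au,bw)-\bar G((1-a)u,(1-b)w).$$

Each step of the algorithm of [1] makes the split of largest gain among all leaves and tests. We consider instances in which this maximum is attained.

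Let $N_G(\gamma,\varepsilon)$ be the least number of steps that guarantees error at most $\varepsilon$ on every $\gamma$-instance, however ties are broken. The *boosting exponent* is
$$\kappa_G(\gamma)=\limsup_{\varepsilon\to0}\frac{\ln N_G(\gamma,\varepsilon)}{\ln(1/\varepsilon)}\in[0,\infty].$$
Throughout, $0<\gamma\le1/4$.

## III. Loss Function Perspective of Splitting

Describe an impure node by $Z=\sqrt{uw}$ and its log-odds $z=\ln(u/w)$. With $\sigma$ the sigmoid,
$$\bar G(u,w)=Zg(z),\qquad g(z)=2\cosh(z/2)\,G(\sigma(z)).$$

**Definition 2.** The *curvature measure* of $G$ is $\mu=g/4-g''$, in the sense of distributions.

Differentiation gives $\mu(dz)=-d[G'(\sigma(z))]/(2\cosh(z/2))$. So $\mu$ is nonnegative, even, locally finite and nonzero. For smooth $G$, it has density
$$W(z)=-G''(q)\,(q(1-q))^{3/2},\qquad q=\sigma(z).$$
Conversely, every nonzero even measure with $\int e^{-|t|/2}\mu(dt)<\infty$ is the curvature measure of the criterion given by
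$$\bar G(u,w)=\int\min\{ue^{-t/2},we^{t/2}\}\,\mu(dt).\tag{1}$$

A test with $a=b$ has zero gain. Otherwise, name its outcomes so that $a>b$, and put
$$r=\ln\frac ab,\quad s=\ln\frac{1-b}{1-a},\quad x=\sqrt{ab},\quad y=\sqrt{(1-a)(1-b)}.$$
The children have coordinates $(xZ,z+r)$ and $(yZ,z-s)$. The quantity $H=1-x-y$ is the squared Hellinger distance between $\mathrm{Ber}(a)$ and $\mathrm{Ber}(b)$. Define
$$K(t)=\begin{cases}\big(ae^{-t/2}-be^{t/2}\big)_+,&t\ge0,\\ \big((1-b)e^{t/2}-(1-a)e^{-t/2}\big)_+,&t\le0.\end{cases}$$
This kernel is supported on $[-s,r]$ and has maximum $K(0)=a-b$. For finite $r$ and $s$,
$$K(t)=2x\sinh\tfrac{r-t}{2}\ \text{ on }[0,r],\qquad K(t)=2y\sinh\tfrac{s+t}{2}\ \text{ on }[-s,0].\tag{2}$$

**Lemma 1.** *Let $\psi=g$, or let $\psi$ be bounded and continuous with $\psi/4-\psi''$ a nonnegative measure. Then*
$$\psi(z)-x\psi(z+r)-y\psi(z-s)=\int K(t-z)\,(\psi/4-\psi'')(dt),\tag{3}$$
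*where terms with $x=0$ or $y=0$ are omitted. In particular,*
$$\Delta=Z\int K(t-z)\,\mu(dt),\qquad H=\frac14\int K(t)\,dt.\tag{4}$$

*Proof.* For finite $r,s$, computing the jumps of $K'$ gives $K/4-K''=\delta_0-x\delta_r-y\delta_{-s}$. Two integrations by parts give (3). The remaining cases follow by monotone convergence as $b\downarrow0$ or $a\uparrow1$, since the omitted terms tend to zero. Taking $\psi=g$ and $\psi=1$ gives (4). ∎

Identity (4) is the classical representation of statistical information as a divergence [13]–[15], written in log-odds. For $G_\alpha$ and $z=0$, the ratio $\Delta/Z$ is the Arimoto divergence of [10] between $\mathrm{Ber}(a)$ and $\mathrm{Ber}(b)$. The Hellinger divergence corresponds to a flat $\mu$. The next definition measures how far a criterion is from flat.

**Definition 3.** For $\delta>0$, let $M_\delta(z)=\mu([z,z+\delta])$. The *variation of $G$ at resolution $\delta$* is
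$$V_G(\delta)=\sup_{z\in\mathbb R}\ \sum_{j=0}^{\lceil1/\delta\rceil-1}\left|\ln\frac{M_\delta(z+(j+1)\delta)}{M_\delta(z+j\delta)}\right|.$$
We set $V_G(\delta)=\infty$ if some $M_\delta(z)$ is zero.

## IV. The Boosting Exponent

**Theorem 1** (exponent of every criterion). *There is an absolute constant $c>0$ such that, for every criterion $G$ and every $\gamma\in(0,1/4]$,*
$$c\left(\frac1{\gamma^2}+\frac{V_G(15\gamma)}{\gamma}\right)\le\kappa_G(\gamma)\le256\left(\frac1{\gamma^2}+\frac{V_G(\gamma)}{\gamma}\right).$$
*More precisely, if $V=V_G(\gamma)<\infty$, the error after $t$ splits is at most*
$$2\left(\frac{2e^VG(1/2)}{\gamma\,\mu([0,\gamma])\;t}\right)^{\theta},\qquad\theta=\frac{\gamma^2}{256(1+\gamma V)}.\tag{5}$$

Appendix A proves the upper bound and Appendix B the lower bound.

**Remark 1.** Suppose $\mu$ grows by a large factor $n$ just beyond the log-odds that a weak test can reach. The criterion then prefers to cut off a fraction of order $1/n$ of the node, provided that this piece lands in the heavier region. It spends $n$ leaves where one would do. A random walk with steps of order $\gamma$ crosses each point of a unit interval about $1/\gamma$ times, at only a constant-factor cost in probability. Multiplying the factors $n$ over these crossings gives the term $V_G/\gamma$.

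**Remark 2.** The upper bound needs weak learning only on the class-balanced distributions at the nodes. The lower bound satisfies the full assumption and holds with $\liminf$ in place of $\limsup$. It also survives any reordering of the leaf expansions and any pruning.

**Theorem 2** (classification). *Let $G$ be a criterion.*

1. *$\kappa_G(\gamma)$ is finite for all $\gamma\in(0,1/4]$ if and only if, for each $\delta\in(0,1]$, there is $C_\delta<\infty$ with*
$$\mu([z+\delta,z+2\delta])\le C_\delta\,\mu([z,z+\delta])\quad\text{for all }z.\tag{6}$$
2. *$\kappa_G(\gamma)=O(1/\gamma^2)$ as $\gamma\to0$ if and only if $V_G(\delta)=O(1/\delta)$ as $\delta\to0$.*

*Proof.* If $V_G(\delta)<\infty$, then (6) holds with $C_\delta=e^{V_G(\delta)}$. Conversely, since $\mu$ is even, (6) also gives the reverse comparison. As $\mu\neq0$, no $M_\delta(z)$ then vanishes, and $V_G(\delta)\le\lceil1/\delta\rceil\ln C_\delta$. Both claims now follow from Theorem 1. ∎

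### A. Tunable Families

**Theorem 3** (examples).

1. *For $\alpha\in(0,\infty]$, $\kappa_{G_\alpha}(\gamma)=\Theta(1/\gamma^2+\alpha/\gamma)$, with absolute constants.*
2. *For $G=\lambda G_{1/2}+2(1-\lambda)G_\infty$ and $\lambda\in(0,1]$, $\kappa_G(\gamma)=\Theta(1/\gamma^2+\ln(1/\lambda)/\gamma)$, with absolute constants.*
3. *For each $\beta\ge1$, some strictly concave criterion has $\kappa_G(\gamma)=\Theta_\beta(\gamma^{-1-\beta})$ as $\gamma\to0$.*
4. *Some criterion, smooth on $(0,1)$, satisfies $-G''\ge-G_{1/2}''$ everywhere and has $\kappa_G(\gamma)=\infty$ for every $\gamma\in(0,1/4]$.*

Appendix C contains the proof.

**Remark 3.** Tuning $\alpha$ leaves the order of the exponent unchanged until $\alpha$ reaches $1/\gamma$. Entropy lies in this range. The Gini index has $V_G(\gamma)\le3$, so its exponent is also of order $1/\gamma^2$. Part 2 replaces the dependence $1/\lambda$ in [6] by a tight logarithmic one. Part 4 shows that the rate is not monotone in the curvature.

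## V. Depth Properties of $\alpha$-loss

Now grow the tree level by level, splitting every leaf with a test of largest gain. Let $d_G(\gamma,\varepsilon)$ be the least number of levels that guarantees error at most $\varepsilon$ on all $\gamma$-instances.

**Theorem 4** (depth). *For fixed $\gamma$ and $\alpha\in(0,\infty)$, as $\varepsilon\to0$,*
$$d_{G_\alpha}(\gamma,\varepsilon)=\begin{cases}\Theta(\ln(1/\varepsilon)),&\alpha<1,\\ \Theta(\ln^2(1/\varepsilon)),&\alpha=1,\\ \Theta(\varepsilon^{1-\alpha}),&\alpha>1.\end{cases}$$
*For the Gini index, the depth is $\Theta(1/\varepsilon)$.*

Appendix D contains the proof.

## VI. Conclusion

The worst-case size exponent of a greedy tree is governed by the variation of the log-curvature of its loss. The classical ranking of criteria appears in the depth instead. Theorem 1 uses resolutions that differ by a factor of 15, and we have not optimized its constants. The exact exponent remains open.

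## Appendix A: Proof of the Upper Bound in Theorem 1

Assume $V=V_G(\gamma)<\infty$. Let $J_j=[j\gamma,(j+1)\gamma]$ and $m_j=\mu(J_j)>0$. Let $\nu$ be the even measure with mass $|\ln(m_j/m_{j-1})|$ at each point $j\gamma$. Every half-open unit interval has $\nu$-mass at most $V$. Hence, for every closed interval $I$,
$$\nu(I)\le(|I|+1)V,\qquad |\ln(m_i/m_j)|\le\nu(I)\ \text{ if }J_i,J_j\text{ both meet }I.\tag{7}$$

**Step 1: the best gain is large.** At an impure node, apply the weak hypothesis assumption to the equal mixture of the two class-conditional distributions, as in [1]. This gives a test with $a-b\ge2\gamma$. For $|t|\le\gamma$, its kernel satisfies
$$K(t)\ge e^{-\gamma/2}\big(2\gamma-(1-2\gamma)(e^\gamma-1)\big)\ge\gamma/2.$$
By (4), a test of largest gain at a node with $z\in J_j$ therefore has
$$\Delta\ge\tfrac\gamma2Z\,\mu([z-\gamma,z+\gamma])\ge\tfrac\gamma2Zm_j>0.\tag{8}$$

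**Step 2: the shape of a best test.** Exchanging both the labels and the test outcomes swaps $(r,x)$ with $(s,y)$ and reflects $z$. We may thus assume $r\ge s$. Suppose $r<\infty$, and let $I=[z-s,z+r]$. We claim that
$$r\ge\gamma,\qquad \ln(1/x)\le3r/\gamma+\nu(I).\tag{9}$$

We have $a-b=b(e^r-1)$ and $a-b\le(1-a)(e^r-1)$. Adding these gives $a-b\le\tanh(r/2)\le r/2$. If $r<\gamma$, then (4) gives $\Delta\le\frac r2Z\mu([z-\gamma,z+\gamma])$, contradicting (8).

Next, $I$ is covered by at most $2r/\gamma+2\le4r/\gamma$ cells that meet it. By (7), $\mu(I)\le(4r/\gamma)m_je^{\nu(I)}$. Also $K\le2x\sinh(r/2)\le xre^{r/2}$. Comparing (4) with (8) yields
$$1/x\le8(r/\gamma)^2e^{r/2+\nu(I)}.$$
Take logarithms and use $\ln(r/\gamma)\le r/\gamma-1$, $r\ge\gamma$ and $\gamma\le1/4$. This proves (9).

**Step 3: a Kraft-type inequality.** Let $\omega(t)=\nu([t-\gamma,t+\gamma])/(2\gamma)$ and
$$\Phi(z)=1+\frac1{6(1+V)}\int e^{-|z-t|/2}\omega(t)\,dt.$$
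Summing over unit intervals gives $\int e^{-|z-t|/2}\nu(dt)\le2V/(1-e^{-1/2})\le6V$. Since $\omega$ is an average of translates of $\nu$, we get $1\le\Phi\le2$. Moreover, $\Phi$ is even and
$$\Phi/4-\Phi''=\frac14+\frac{\omega}{6(1+V)}.$$
With $\theta$ as in (5), we show that every test of largest gain satisfies
$$x^{1-\theta}\Phi(z+r)+y^{1-\theta}\Phi(z-s)\le\Phi(z).\tag{10}$$

We have $y^{1-\theta}-y\le\theta(1-y)=\theta(x+H)$. By (3) and $\Phi\le2$, it suffices to prove
$$2(x^{1-\theta}-x)+2\theta x\le(1-2\theta)H+\frac{1}{6(1+V)}\int K(t-z)\omega(t)\,dt.\tag{11}$$
If $r=\infty$, then $x=0$ and (11) is immediate. Assume $r<\infty$.

By (2) and (4), $H\ge xB$, where $B=\cosh(r/2)-1\ge r^2/8$.

Evaluating (2) at zero shows $x\le y$. So for $t\in I$, the value $K(t-z)$ is at least $x$ times the distance from $t$ to the endpoints of $I$. The $\gamma$-neighborhood of any point of $I$ contains a subinterval of $I$ of length $\gamma$, on which this kernel integrates to at least $x\gamma^2/4$. Therefore
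$$\int K(t-z)\omega(t)\,dt\ge x\gamma\,\nu(I)/8.$$

Put $E=\gamma\nu(I)/(1+V)$. Dividing (11) by $2x$ and using $\theta\le1/4$, it remains to show
$$x^{-\theta}-1+\theta\le B/4+E/96.\tag{12}$$
Note that $\theta\le\gamma^2/256$ and $\theta\le\gamma/(256(1+V))$. Hence (9) and (7) give
$$\theta\ln(1/x)\le(3\gamma r+E)/256,\qquad E\le\gamma(2r+1).$$

If $r\le1$, then $\theta\ln(1/x)\le1$, so $x^{-\theta}-1\le2\theta\ln(1/x)$. As $\gamma\le r$, the left side of (12) is at most
$$\frac{6\gamma r+2E+\gamma^2}{256}\le\frac{r^2}{32}+\frac E{96}.$$

If $r>1$, then $\theta\ln(1/x)+\theta\le(6\gamma r+\gamma^2)/256\le r/128$. The left side of (12) is at most
$$e^{r/128}-1\le\frac{e^{r/4}-1}{32}\le\frac{\sinh(r/4)}{16}\le\frac{\sinh^2(r/4)}2=\frac B4.$$
This proves (10).

**Step 4: the error.** By (10) and induction, every tree produced by the algorithm satisfies $\sum_{\text{leaves}}Z^{1-\theta}\le2$.

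The gains of the first $t$ steps sum to at most $G(1/2)$, so one of them is at most $G(1/2)/t$. Consider the tree just before that step. At an impure leaf with $z\in J_j$, (7) gives $m_j\ge m_0e^{-V(|z|+1)}$. By (8),
$$Ze^{-V|z|}\le\frac At,\qquad A=\frac{2e^VG(1/2)}{\gamma m_0}.$$
Since $1/(2\theta)\ge V$, the error of this tree, summed over impure leaves, is
$$\sum Ze^{-|z|/2}=\sum Z^{1-\theta}\big(Ze^{-|z|/(2\theta)}\big)^\theta\le2(A/t)^\theta.$$
Further splits cannot increase the error. This proves (5), and hence $\kappa_G(\gamma)\le1/\theta$. ∎

## Appendix B: Proof of the Lower Bound in Theorem 1

Set
$$T=5\gamma,\quad\delta=3T,\quad p=\sigma(T),\quad\rho=\frac{2p-1}{e^{6T}-1},\quad\eta=p+\rho.$$
For $\gamma\le1/4$ we have $p>1/2+\gamma$. Also $\rho=(1-p)/(1+e^T+\dots+e^{5T})$. So $\eta<1$, and $\rho$ is bounded below by an absolute positive constant.

**Step 1: active states.** Let $J=\lceil1/\delta\rceil$. For a real $z_0$ to be chosen, put $M_j=M_\delta(z_0-T+j\delta)$. We call the log-odds $z_0+kT$ *state* $k$.

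We declare some of the states $3j$, $0\le j<J$, to be *active*. Each active state carries an integer $n_j\ge1$ such that
$$n_jM_j\le\rho M_{j+1},\qquad M_{j+1}>0.\tag{13}$$
Let $R$ be the sum of $\ln n_j$ over active states. For any finite $V'<V_G(\delta)$, we can arrange that
$$R\ge V'/2-J\ln(2/\rho).\tag{14}$$

To see this, suppose first that no $M_\delta(z)$ vanishes. Since $\mu$ is even, we can choose $z_0$ so that $\sum_{j<J}(\ln(M_{j+1}/M_j))_+\ge V'/2$. Take $n_j=\lfloor\rho M_{j+1}/M_j\rfloor$, and make state $3j$ active whenever $n_j\ge1$. This gives (14).

If some $M_\delta(z)$ vanishes, evenness and $\mu\ne0$ let us choose $z_0$ with $M_0=0<M_1$. Then $n_0$ can be arbitrarily large.

**Step 2: the instance.** Draw a label $Y$ whose prior log-odds is state $k_+=3J$. Given $Y$, draw independent pairs $(U_l,\xi_l)$, $l\ge1$, as follows.

- $U_l$ is uniform on $[0,1]$.
- If $U_l>\eta$, then $\xi_l=1$.
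- If $U_l\le\eta$, then $\xi_l=0$ with probability $p/\eta$ when $Y=0$, and with probability $(1-p)/\eta$ when $Y=1$.

The resulting probabilities are:

| Event | Given $Y=0$ | Given $Y=1$ | Change of state |
|---|---|---|---|
| $\xi_l=0$ | $p$ | $1-p$ | $-1$ |
| $U_l>\eta$ | $1-\eta$ | $1-\eta$ | $0$ |
| $\xi_l=1,\ U_l\le\eta$ | $\rho$ | $\rho e^{6T}$ | $+6$ |

In particular, $\xi_l=Y$ with probability $p$ under either label. Let $U_0$ be one more independent uniform variable.

The space $\mathcal X$ consists of the possible values of $(U_0,(U_l,\xi_l)_{l\ge1})$ for which the frequency of ones in $(\xi_l)$ tends to $p$ or to $1-p$. Put $f=1$ in the first case and $f=0$ in the second. Then $f=Y$ almost surely.

Define *stage nodes* recursively, with the root at stage 1. Let $v$ be a node of stage $l$.

- If its state is inactive, its successors are $v\cap\{\xi_l=0\}$ and $v\cap\{\xi_l=1\}$.
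- If its state $3j$ is active, divide $[0,\eta]$ into $n_j$ equal intervals $I_i$. Its successors are $v\cap\{\xi_l=0\}$, $v\cap\{U_l>\eta\}$, and the $n_j$ *pieces* $v\cap\{\xi_l=1,U_l\in I_i\}$.

For each active $v$, define the tests
$$h_{v,i}=\begin{cases}\mathbf 1\{U_l\in I_i\}&\text{on }v,\\ \mathbf 1\{U_0\in I_i\}&\text{off }v.\end{cases}$$
Let $\mathcal F$ consist of these tests and all the $\xi_l$.

Under any distribution on $\mathcal X$, the average error of $\xi_1,\dots,\xi_n$ tends to $1-p<1/2-\gamma$ by bounded convergence. So this is a $\gamma$-instance.

**Step 3: the greedy tree.** Consider the following infinite binary tree. A node $v$ of stage $l$ is split by $\xi_l$. If $v$ is active, the tests $h_{v,i}$ then remove its pieces from $v\cap\{\xi_l=1\}$ one at a time. Call the nodes split by these tests the *chain* of $v$. We verify that every split in this tree has largest gain at its node.

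First, $h_{v,i}$ has zero gain at every node $v'$ outside the chain of $v$:

- If $v'$ contains $v$ or is disjoint from it, then $a=b=\eta/n_j$.
- If $v'\subseteq v\cap\{\xi_l=0\}$, then $a=b=1/n_j$, because later splits involve only later pairs.
- If $v'$ lies in another successor of $v$, the test is constant on $v'$.

Thus at a node of stage $l$, only the tests $\xi_{l'}$ with $l'\ge l$ can have positive gain. Their gains are equal, and we break the tie in favor of $\xi_l$.

Now let $v$ be in active state $3j$, with log-odds $z$. A node of its chain has coordinates $(Z',z')$ with $z'\in(z,z+T]$. By (4), an unused $\xi_{l'}$ has gain at most
$$Z'(2p-1)\,\mu([z'-T,z'+T])\le Z'TM_j/2.$$
Removing a piece creates a child with log-odds $z+6T$ and $x\ge\rho/n_j$. By (2), the corresponding kernel satisfies $K(t-z')\ge xT$ for $t\in[z+2T,z+5T]$. So the gain is at least
$$Z'T\rho M_{j+1}/n_j,$$
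which is strictly larger by (13). All remaining pieces have equal gains.

Hence, with these tie-breaks and in any leaf order, the algorithm builds a rooted subtree of the infinite tree.

**Step 4: counting.** Write $P_0=P(\cdot\mid Y=0)$ and $c_*=\min\{P(Y=0),P(Y=1)\}$. Let $S$ be a family of disjoint stage nodes in the root's state $k_+$.

After $t$ splits, all but at most $t$ members of $S$ lie within leaves. A constant prediction on $v\in S$ errs on mass at least $c_*P_0(v)$. Therefore
$$\text{error}\ge c_*\Big(\sum_{v\in S}P_0(v)-t\sup_{v\in S}P_0(v)\Big).\tag{15}$$

First apply this to the instance with no active states. Let $S$ consist of the $\binom{2N}N$ nodes of depth $2N$ with equally many zeros and ones. Each has $P_0$-mass $(p(1-p))^N$. Reaching error $\frac{c_*}2\binom{2N}N(p(1-p))^N$ requires $t\ge\frac12\binom{2N}N$. Letting $N\to\infty$ recovers the known baseline
$$\kappa_G(\gamma)\ge\frac{\ln4}{2\ln\cosh(T/2)}\ge\frac1{5\gamma^2}.\tag{16}$$

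**Step 5: repeated crossings.** Return to the active states of Step 1. Under $P_0$, the states of successive stage nodes form a Markov chain.

- From an inactive state, it moves by $-1$ or $+1$ with probabilities $p$ and $1-p$.
- From an active state, it moves by $-1$, $0$ or $+6$ with probabilities $p$, $1-\eta$ and $\rho$. We call the last move a *jump*.

The likelihood ratio, proportional to $e^{kT}$, is a positive martingale. It converges, and each step moves down with probability $p$, so the state tends to $-\infty$. Downward moves never skip a state.

Let $k_-=-\lceil1/T\rceil$. A *round* consists of a descent from $k_+$ until the first visit to $k_-$, followed by an ascent until the next visit to $k_+$.

The descent ends almost surely. By optional stopping, the chain started at $k_-$ reaches $k_+$ or above with probability at least
$$e^{-(k_++5-k_-)T}\ge e^{-2-9T}\ge e^{-14}.$$
In that event, it visits $k_+$ almost surely.

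Every descent visits each active state $k$. Let $\pi$ be the probability, starting from $k$, of reaching $k_-$ before going above $k$. Optional stopping gives $1\le\pi e^{-1}+(1-\pi)e^{6T}$, so
$$\pi\le\frac{6T}{1-e^{-1}}\le10T.$$
Going above $k$ forces a return to $k$. A descent therefore visits $k$ at least $1/(10T)$ times in expectation, and each visit produces a jump with probability $\rho$.

Give each jump from state $3j$ during a descent the score $\ln n_j$. The expected score of a descent is at least $L=\rho R/(10T)$.

Conditional on completing $N$ rounds, the descents are independent and identically distributed, by the strong Markov property. By the law of large numbers, for large $N$ their total score is at least $NL/2$ with conditional probability at least $1/2$.

Let $S$ be the family of stage nodes at which round $N$ ends with such a score. These nodes are disjoint and have state $k_+$. Each jump chooses among $n_j$ equally likely pieces, so
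$$\sum_{v\in S}P_0(v)\ge\tfrac12e^{-14N},\qquad\sup_{v\in S}P_0(v)\le e^{-NL/2}.$$
By (15), reaching error $\frac{c_*}4e^{-14N}$ requires $t\ge\frac14e^{NL/2-14N}$. Hence $\kappa_G(\gamma)\ge L/28-1$.

Using (14) and $J\le1/\gamma$, and letting $V'\uparrow V_G(15\gamma)$, we obtain
$$\kappa_G(\gamma)\ge c_1\frac{V_G(15\gamma)}\gamma-\frac{c_2}{\gamma^2}$$
for absolute constants $c_1,c_2>0$. Adding $5c_2+1$ times (16) proves the lower bound.

In both counting arguments, successive error levels have bounded ratios, and $N_G$ is monotone in $\varepsilon$. So the bounds also hold for the $\liminf$. ∎

## Appendix C: Proof of Theorem 3

**Part 1.** For finite $\alpha$,
$$-G_\alpha''(q)=\alpha\,(q(1-q))^{\alpha-2}\big(q^\alpha+(1-q)^\alpha\big)^{1/\alpha-2}.$$
Hence
$$W_\alpha(z)=\alpha\big(2\cosh(\alpha z/2)\big)^{1/\alpha-2},\qquad(\ln W_\alpha)'(z)=\big(\tfrac12-\alpha\big)\tanh(\alpha z/2).\tag{17}$$
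Each summand in Definition 3 is at most $|\alpha-\frac12|\delta$ and tends to this value as $z\to\infty$. Thus
$$V_{G_\alpha}(\delta)=|\alpha-\tfrac12|\,\delta\lceil1/\delta\rceil.$$
For $\delta\le15/4$, the factor $\delta\lceil1/\delta\rceil$ lies in $[1,4]$, and Theorem 1 gives the claim. For $\alpha=\infty$, $\mu$ is a unit mass at zero, so the exponent is infinite.

For the Gini index $4q(1-q)$, we have $W(z)=\cosh^{-3}(z/2)$. The same argument applies with $3/2$ in place of $|\alpha-\frac12|$.

**Part 2.** Here $\mu$ has density $\lambda/2$ and an atom of mass $2(1-\lambda)$ at zero. So $D\le V_G(\delta)\le2D$, where
$$D=\ln\Big(1+\frac{4(1-\lambda)}{\lambda\delta}\Big).$$
For $\delta\le4$, we have $\ln(1/\lambda)\le D\le\ln(1/\lambda)+\ln(4/\delta)$. Since $\ln(4/\gamma)\le1/\gamma$, Theorem 1 gives the claim.

**Part 3.** In (1), use the density $W(z)=\exp(-|z|^{-\beta})$. Then $M_\delta(z)$ is at most $\delta$ and increases with $|z+\delta/2|$. Its minimum $m$ satisfies
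$$\tfrac\delta2e^{-(4/\delta)^\beta}\le m\le\delta e^{-(2/\delta)^\beta}.$$
A cell centered at distance at least 1 from zero has mass at least $\delta/(2e)$. Telescoping gives
$$\ln\frac{\delta}{2em}\le V_G(\delta)\le2\ln\frac\delta m.$$
Thus $V_G(\delta)=\Theta_\beta(\delta^{-\beta})$ as $\delta\to0$, and Theorem 1 applies.

**Part 4.** Let $\varphi$ be smooth, positive on $(0,1)$ and zero elsewhere. In (1), use the density
$$W(z)=\tfrac12+\sum_{k\ge1}k\,\varphi(|z|-10k).$$
It dominates $W_{1/2}=1/2$. For $\delta\le15/4$, we have $M_\delta(10k-\delta)=\delta/2$, whereas $M_\delta(10k)\to\infty$. Hence $V_G(\delta)=\infty$. ∎

## Appendix D: Proof of Theorem 4

Constants here may depend on $\alpha$ and $\gamma$. Define
$$\psi(u)=\begin{cases}u,&\alpha<1,\\ u/\ln(e/u),&\alpha=1,\\ u^\alpha,&\alpha>1.\end{cases}$$
This function is increasing and convex on the range of $G_\alpha$. The theorem asserts that the depth is of order $\int_\varepsilon^1du/\psi(u)$.

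**Upper bound.** Consider a node of mass $m$ and minority fraction $q$. By (8) and (17), its best gain is at least $cmq^\alpha$.

In the three cases, $G_\alpha(q)$ is of order $q^\alpha$, $q\ln(e/q)$ and $q$, respectively. So the gain is at least $c'm\,\psi(G_\alpha(q))$. By Jensen's inequality, the total impurity $R_d$ after $d$ levels satisfies
$$R_{d+1}\le R_d-c'\psi(R_d).$$
Each level therefore decreases $\int^{R_d}du/\psi(u)$ by at least $c'$. By concavity, the error is at most $R_d/(2G_\alpha(1/2))$, and the upper bound follows.

**Lower bound for $\alpha<1$.** Use only the tests $\xi_l$ of Appendix B, with a balanced prior. The error at depth $d$ is at least $(1-p)^d/2$.

**Lower bound for $\alpha\ge1$.** Fix a large constant $C$. Choose $u_0\le1/4$ so that $C\psi(u)\le u/2$ for $u\le u_0$, and let $u_{i+1}=u_i-C\psi(u_i)$.

Give the negative class mass $w=1-u_0$. Divide the positive class into pieces with the decreasing masses $u_i-u_{i+1}$. The tests are the indicators of these pieces together with the $\xi_l$, drawn independently of the piece given the label. As in Appendix B, this is a $\gamma$-instance.

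Consider the node with masses $(u_i,w)$ left after the first $i$ pieces are removed. By (4) and (17), each $\xi_l$ has gain at most $C'u_i^\alpha$. Among the pieces, the largest remaining one has the largest gain. By concavity, this gain is at least
$$C\psi(u_i)\,\partial_u\bar G_\alpha(u_i,w)\ge cCu_i^\alpha.$$
The last step holds because the derivative is at least a positive constant for $\alpha>1$, and equals $\ln(1+w/u_i)$ for $\alpha=1$.

The constants $c$ and $C'$ do not depend on $C$ or $u_0$. For $C>C'/c$, the algorithm therefore removes one piece per level, and its error at depth $d$ is at least $u_d$.

Since $u_{i+1}\ge u_i/2$, each integral $\int_{u_{i+1}}^{u_i}du/\psi(u)$ is bounded by a constant. So $u_d\le\varepsilon$ requires $d=\Omega\big(\int_\varepsilon^{u_0}du/\psi(u)\big)$.

The Gini index satisfies all of these estimates with $\alpha=2$. ∎
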